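\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{indentfirst}

\numberwithin{equation}{section}

\newtheorem{myTheorem}{Theorem}[section]
\newtheorem{myProp}[myTheorem]{Proposition}
\newtheorem{myRem}[myTheorem]{Remark}

\def\HH{\mathrm{H}}
\def\LL{\mathrm{L}}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\B{\mathrm{B}}
\def\ee{\mathrm{e}}

\title{A short proof of the uniqueness and shape theorem\\ for a toy model of optimal crop protection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the toy model of crop protection introduced by Almeida, Jacob de Cordemoy, Moussa and Vauchelet. They proved that the optimal intervention is unique and bang-bang, and they described its shape when the field is a ball or a cylinder over a ball. We give a short and self-contained proof of their whole theorem. The convexity of the exponential gives one inequality that contains existence, uniqueness and the bang-bang property, and one reflection gives all the statements on the shape. We do not differentiate the cost, and we use neither extreme points nor symmetrization theorems. The proof applies to any bounded open field. It shows that if the field is symmetric about a hyperplane and convex in the normal direction, then so is the optimal intervention zone.
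\end{abstract}

\textbf{Keywords:} Optimal control, bang-bang controls, bathtub principle, reflection, maximum principle, population dynamics.

\textbf{AMS Classification:} 35Q92; 35B06; 49J30; 49K20; 49Q10.

\section{Introduction}

\paragraph{Motivation}
A recurring question in \textit{population dynamics} is where a limited resource should be placed in a habitat. In agro-ecology the resource may be a refuge for the natural enemies of a pest. We refer to~\cite{GIR,MAU} for the placement of such refuges in sugar beet fields, and to~\cite{MAZ} for the related optimization of a carrying capacity. In~\cite{AJMV}, Almeida, Jacob de Cordemoy, Moussa and Vauchelet proposed a toy model for which the best placement can be described. Their proof combines second-order differential calculus, a reduction to extreme points, and comparison theorems for the Schwarz and Steiner symmetrizations. Our purpose is to obtain their theorem from the weak maximum principle and elementary calculus.

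\paragraph{Description of the optimal control problem}
The field is a nonempty bounded open set $\Omega\subset\R^n$, with $n\geq1$. We fix a final time $T>0$, a degradation rate $\alpha>0$, a diffusion coefficient $D>0$ and a budget $L\in[0,|\Omega|]$. The admissible interventions form the set
$$
\mathcal{U}_{ad}:=\Big\{u\in\LL^\infty(\Omega) \;\Big|\; 0\leq u\leq1 \text{ \textit{a.e.} in }\Omega,\ \int_\Omega u\leq L\Big\}.
$$
Given $u\in\mathcal{U}_{ad}$, the amount $\phi$ of protective agent obeys $\partial_t\phi=-\alpha(1-u)\phi$ with $\phi(\cdot,0)=1$, so that $\phi=\ee^{-\alpha(1-u)t}$. At each time $t\in\,]0,T[$, the protection $p_u(\cdot,t)$ is the weak solution of
\begin{equation}\label{model}
\arraycolsep=2pt
\left\{
\begin{array}{rcll}
p_u-D\Delta p_u&=&\ee^{-\alpha(1-u)t}&\text{ in }\Omega,\\
p_u&=&1&\text{ on }\partial\Omega,
\end{array}
\right.
\end{equation}
where the boundary condition means $1-p_u(\cdot,t)\in\HH^1_0(\Omega)$. The problem is
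\begin{equation}\label{problem}
\max_{u\in\mathcal{U}_{ad}}\mathcal{J}(u),\qquad\text{where}\qquad \mathcal{J}(u):=\int_0^T\int_\Omega p_u(z,t)\,\mathrm{d}z\,\mathrm{d}t .
\end{equation}
As in~\cite{AJMV}, the \textit{adjoint state} $q\in\HH^1_0(\Omega)$ is the weak solution of
\begin{equation}\label{adjoint}
q-D\Delta q=1\quad\text{in }\Omega .
\end{equation}
Both $p_u$ and $q$ are well defined by the Riesz representation theorem, and $q$ is smooth inside $\Omega$. In~\cite{AJMV} the field is also assumed to be connected and Lipschitz, which we shall not need.

\paragraph{Notations}
We write $\chi_{\mathrm{C}}$ for the characteristic function of a set $\mathrm{C}$, $\B_n(0,r)$ for the open ball of $\R^n$ with center $0$ and radius $r$, $\omega_n:=|\B_n(0,1)|$ and $v^+:=\max(v,0)$. Controls that agree almost everywhere are identified. A control is \textit{bang-bang} if it equals $\chi_{\mathrm{C}}$ with $|\mathrm{C}|=L$. Points of $\R^n$ are denoted by $z$, or by $(x,y)$ when $\R^n=\R^{n_1}\times\R^{n_2}$ with $n_1,n_2\geq1$.

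Given a unit vector $\nu$, a set $\mathrm{C}$ is \textit{Steiner symmetric in the direction $\nu$} if it is symmetric about the hyperplane $\nu^\perp$ and convex in the direction $\nu$. Equivalently,
$$
a\in\nu^\perp,\quad a+\tau\nu\in\mathrm{C},\quad|\tau'|\leq|\tau|\quad\Longrightarrow\quad a+\tau'\nu\in\mathrm{C}.
$$

\paragraph{Main results}
The following statement contains~\cite[Theorem 1.1]{AJMV}.

\begin{myTheorem}\label{main}
Let $\Omega\subset\R^n$ be a nonempty bounded open set. There exists $\xi\in[0,\sup_\Omega q]$ such that $\E:=\{z\in\Omega\mid q(z)\geq\xi\}$ has measure $L$, and the bang-bang control $\chi_\E$ is the unique solution of~\eqref{problem}. If $\Omega$ is Steiner symmetric in some direction, then $\E$ is Steiner symmetric in that direction. Moreover:
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{one} If $\Omega=\B_n(0,r)$, then $\E=\B_n\big(0,(L/\omega_n)^{1/n}\big)$ up to a null set.
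\item\label{two} If $\Omega=\B_{n_1}(0,r_1)\times\Omega_{n_2}$, with $\Omega_{n_2}\subset\R^{n_2}$ bounded and open, then for every $i\in\{1,\dots,n_1\}$ the set $\E$ is symmetric about $\{x_i=0\}$ and convex in the $x_i$-direction.
\item\label{three} If $\Omega=\B_{n_1}(0,r_1)\times\B_{n_2}(0,r_2)$, then $\E$ is symmetric about each of the hyperplanes $\{x_i=0\}$ and $\{y_j=0\}$, and convex in each of the $x_i$- and $y_j$-directions. It contains $0$ and is star-shaped at $0$.
\end{enumerate}
\end{myTheorem}

\paragraph{Reflection methods}
Comparing a solution with its mirror image is the basic step of the method of moving planes. This method goes back to Alexandrov and Serrin~\cite{SER}, was developed by Gidas, Ni and Nirenberg~\cite{GNN}, and was extended to nonsmooth domains by Berestycki and Nirenberg~\cite{BN}. The same step underlies polarization (see, e.g.,~\cite{BS}). Proposition~\ref{reflection} below is a classical statement of this type. We prove it in full, which is quick because $I-D\Delta$ satisfies the maximum principle on every bounded open set, so that the plane does not have to be moved.

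The closest work is~\cite{AJMV} itself. We take from it the adjoint state, the duality argument, and the description of $\E$ as a superlevel set of $q$, which its authors obtain by an argument inspired by~\cite{MAZ}. They also observe in~\cite[Remark 3.2]{AJMV} that $\E$ inherits the symmetries of $\Omega$ through $q$, and sketch how item~\ref{one} follows from the radial monotonicity of $q$. For items~\ref{two} and~\ref{three} they rely on the Steiner comparison theorem of~\cite{CHIA}. Our estimate for $\int_\Omega qu$ is the usual proof of the bathtub principle~\cite[Theorem 1.14]{LL}. Finally, showing that the level sets of the adjoint state are null is a standard route to bang-bang properties (see, e.g.,~\cite[Remark 4.2 and Example 4.6]{BCM}).

\paragraph{Summary of the methodology}
We express the cost by means of $q$ \textit{before} restricting the class of controls. The control then appears only in an explicit exponential, which lies below its chord, and this compares $\chi_\E$ directly with every admissible control. That comparison replaces the saturation of the constraint, the two Fr\'echet differentials, the extreme points and the auxiliary problem of~\cite{AJMV}. The shape of $\E$ depends only on $q$, so we reflect $q$ instead of rearranging the control. This replaces both symmetrization comparison theorems and the study of iterated Steiner symmetrizations. We also prove that a level $\xi$ with $|\{q\geq\xi\}|=L$ exists, which is used without proof in~\cite{AJMV}.

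\paragraph{Paper structure}
Section~\ref{prelim} establishes two properties of the adjoint state. Theorem~\ref{main} is deduced from them in Section~\ref{proof}, and Section~\ref{remarks} contains two remarks. The three textbook facts \ref{F1}--\ref{F3} on which we rely are stated in Appendix~\ref{app}.

\section{Preliminary results}\label{prelim}

We first recall the weak maximum principle, in a form that requires no regularity of the boundary.

\begin{myProp}\label{mp}
Let $U\subset\R^n$ be a bounded open set and let $w\in\HH^1(U)$ satisfy $w-D\Delta w\leq0$ weakly in $U$. Assume that $w$ is the limit in $\HH^1(U)$ of functions $w_k\in\HH^1(U)\cap\mathrm{C}(\overline U)$ with $w_k\leq0$ on $\partial U$. Then $w\leq0$ \textit{a.e.} in $U$.
\end{myProp}

\begin{proof}
The functions $(w_k-1/k)^+$ have compact support in $U$ and converge to $w^+$ in $\HH^1(U)$ by~\ref{F1}. Thus $w^+\in\HH^1_0(U)$ by~\ref{F2}. Testing with $w^+$ gives $\int_U\big((w^+)^2+D|\nabla w^+|^2\big)\leq0$.
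\end{proof}

Choose $\psi_k\in\mathrm{C}^\infty_c(\Omega)$ converging to $q$ in $\HH^1(\Omega)$. Proposition~\ref{mp} with $w=-q$ and $w_k=-\psi_k$ shows that $q\geq0$. Hence the functions $q_k:=\psi_k^+$, extended by zero to $\R^n$, are continuous and nonnegative, vanish outside $\Omega$, and converge to $q$ in $\HH^1(\Omega)$. Recall also that $q\in\mathrm{C}^\infty(\Omega)$ by~\ref{F3}.

\begin{myProp}\label{level}
One has $0\leq q<1$ in $\Omega$, and $|\{q=s\}|=0$ for every $s\in\R$.
\end{myProp}

\begin{proof}
Let $R:=\sup_{z\in\Omega}z_1$ and $b(z):=1-\ee^{(z_1-R)/\sqrt D}$. Then $b-D\Delta b=1$ and $0\leq b<1$ on $\overline\Omega$. Proposition~\ref{mp} with $w=q-b$ and $w_k=q_k-b$ gives $q\leq b<1$.

Consequently $\Delta q=(q-1)/D<0$ in $\Omega$, so $\{q=s\}$ is covered by the Borel sets
$$
N_i:=\{z\in\Omega\mid q(z)=s,\ \partial_i^2q(z)<0\},\qquad i\in\{1,\dots,n\}.
$$
On a short segment parallel to the $z_i$-axis and centered at a point of $N_i$, the function $q$ is strictly concave, so it takes the value $s$ at most twice. Each line parallel to this axis therefore meets $N_i$ in a discrete, hence countable, set. By Fubini's theorem, $|N_i|=0$.
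\end{proof}

\begin{myProp}\label{reflection}
Assume that $\Omega$ is Steiner symmetric in the direction $\nu$. If $a\in\nu^\perp$, $a+\tau\nu\in\Omega$ and $|\tau'|\leq|\tau|$, then $q(a+\tau\nu)\leq q(a+\tau'\nu)$.
\end{myProp}

\begin{proof}
The case $\tau'=\tau$ is trivial. Replacing $\nu$ by $-\nu$ if necessary, we may thus assume that $-\tau\leq\tau'<\tau$. Set $\lambda:=(\tau+\tau')/2\in[0,\tau[$, let $\sigma$ be the reflection in the hyperplane $\{z\cdot\nu=\lambda\}$, and let
$$
U:=\{z\in\Omega\mid z\cdot\nu>\lambda\}.
$$
For $z\in U$ one has $|\sigma(z)\cdot\nu|=|2\lambda-z\cdot\nu|\leq z\cdot\nu$, because $\lambda\geq0$. The assumption on $\Omega$ then gives $\sigma(U)\subset\Omega$. Hence $w:=q-q\circ\sigma$ solves $w-D\Delta w=0$ in $U$, and it is the limit in $\HH^1(U)$ of $w_k:=q_k-q_k\circ\sigma$.

A point of $\partial U$ lies either on the hyperplane, where $w_k=0$, or on $\partial\Omega$, where $w_k=-q_k\circ\sigma\leq0$. By Proposition~\ref{mp} and the continuity of $w$, we get $q\leq q\circ\sigma$ everywhere in $U$. It remains to evaluate this at $a+\tau\nu\in U$, whose mirror image is $a+\tau'\nu$.
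\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proof}

\begin{proof}[Proof of the existence and uniqueness of a solution, and of the bang-bang property]
By Proposition~\ref{level}, the map $s\mapsto|\{q\geq s\}|$ is continuous, equals $|\Omega|$ at $s=0$ and vanishes at $s=\sup_\Omega q$. It therefore takes the value $L$ at some $\xi\in[0,\sup_\Omega q]$. Let $\E:=\{q\geq\xi\}$, so that $\chi_\E\in\mathcal{U}_{ad}$.

Fix $u\in\mathcal{U}_{ad}$ and $t\in\,]0,T[$. The function $v:=1-p_u(\cdot,t)\in\HH^1_0(\Omega)$ solves $v-D\Delta v=1-\ee^{-\alpha(1-u)t}$. Testing~\eqref{adjoint} with $v$, and the equation of $v$ with $q$, we find
\begin{equation}\label{chord}
\int_\Omega v=\int_\Omega\big(qv+D\nabla q\cdot\nabla v\big)=\int_\Omega q\,\big(1-\ee^{-\alpha(1-u)t}\big)\geq(1-\ee^{-\alpha t})\int_\Omega q\,(1-u).
\end{equation}
The last step uses $q\geq0$ and the convexity inequality $\ee^{-\alpha(1-u)t}\leq u+(1-u)\ee^{-\alpha t}$. It is an equality when $u=\chi_\E$.

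Next, $q-\xi$ and $\chi_\E-u$ are both nonnegative on $\E$ and both nonpositive on $\Omega\setminus\E$. Since $\xi\geq0$ and $\int_\Omega u\leq L$, it follows that
$$
\int_\Omega q\,(\chi_\E-u)=\int_\Omega(q-\xi)(\chi_\E-u)+\xi\Big(L-\int_\Omega u\Big)\geq\int_\Omega|q-\xi|\,|\chi_\E-u| .
$$
Subtracting from~\eqref{chord} the corresponding equality for $\chi_\E$, we obtain
\begin{equation}\label{key}
\int_\Omega p_{\chi_\E}(\cdot,t)-\int_\Omega p_u(\cdot,t)\geq(1-\ee^{-\alpha t})\int_\Omega|q-\xi|\,|\chi_\E-u| .
\end{equation}
As $q\neq\xi$ almost everywhere, the right-hand side is positive unless $u=\chi_\E$. Integrating in $t$ gives $\mathcal{J}(\chi_\E)>\mathcal{J}(u)$ for every $u\in\mathcal{U}_{ad}$ other than $\chi_\E$.
\end{proof}

Since $\E$ is a superlevel set of $q$, Proposition~\ref{reflection} shows that $\E$ is Steiner symmetric in every direction in which $\Omega$ is. The three items are special cases of this fact.

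\begin{proof}[Proof of item~\ref{one}]
The ball is Steiner symmetric in every direction, hence so is $\E$. Let $z\in\E$ and $z'\neq z$ with $|z'|\leq|z|$, and set $\nu:=(z-z')/|z-z'|$. The two points have the same projection on $\nu^\perp$, so $|z'\cdot\nu|\leq|z\cdot\nu|$, and thus $z'\in\E$. Up to a null set, $\E$ is therefore a ball centered at $0$, and $|\E|=L$ determines its radius.
\end{proof}

\begin{proof}[Proof of item~\ref{two}]
The set $\B_{n_1}(0,r_1)\times\Omega_{n_2}$ is Steiner symmetric in each $x_i$-direction, hence so is $\E$.
\end{proof}

\begin{proof}[Proof of item~\ref{three}]
Here $\Omega$, and therefore $\E$, is Steiner symmetric in all $n$ coordinate directions. Let $z\in\Omega$ and $\theta\in[0,1]$. Multiplying the coordinates of $z$ by $\theta$ one at a time, Proposition~\ref{reflection} gives $q(\theta z)\geq q(z)$. Taking $\theta=0$ yields $q(0)=\sup_\Omega q\geq\xi$, so $0\in\E$. Taking $z\in\E$ yields $\theta z\in\E$, so $\E$ is star-shaped at $0$.
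\end{proof}

\section{Additional results and remarks}\label{remarks}

\begin{myRem}\normalfont
The proof of item~\ref{three} does not use the product structure. Its conclusions hold whenever $\Omega$ is Steiner symmetric in all coordinate directions. This includes ellipsoids and boxes centered at $0$ with axes parallel to the coordinate axes, as well as the cross-shaped field considered numerically in~\cite[Section 5]{AJMV}.
\end{myRem}

\begin{myRem}\normalfont
By~\eqref{key}, the control $\chi_\E$ maximizes the total protection at each time, and nothing is gained by moving the intervention during the season. Indeed, let $u$ be measurable on $\Omega\times\,]0,T[$ with $u(\cdot,t)\in\mathcal{U}_{ad}$ for almost every $t$. The solution of $\partial_t\phi=-\alpha(1-u)\phi$ with $\phi(\cdot,0)=1$ is $\ee^{-\alpha(1-\bar u_t)t}$, where
$$
\bar u_t:=\frac1t\int_0^tu(\cdot,s)\,\mathrm{d}s\in\mathcal{U}_{ad}.
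$$
The protection at time $t$ is thus $p_{\bar u_t}(\cdot,t)$, and~\eqref{key} applied to $\bar u_t$ shows that its integral is at most $\int_\Omega p_{\chi_\E}(\cdot,t)$.
\end{myRem}

\appendix

\section{Reminders on Sobolev functions and weak solutions}\label{app}

The following facts hold for any open set $U\subset\R^n$.

\begin{enumerate}[label={\rm(F\arabic*)}]
\item\label{F1} If $v\in\HH^1(U)$, then $v^+\in\HH^1(U)$ with $\nabla v^+=\chi_{\{v>0\}}\nabla v$, and $\nabla v=0$ \textit{a.e.} on $\{v=0\}$ (see~\cite[Lemmas 7.6 and 7.7]{GT}). By dominated convergence along \textit{a.e.} convergent subsequences, it follows that $v\mapsto v^+$ is continuous on $\HH^1(U)$.
\item\label{F2} A function of $\HH^1(U)$ with compact support in $U$ belongs to $\HH^1_0(U)$ (see~\cite[Lemma 9.5]{BRE}).
\item\label{F3} If $v\in\HH^1(U)$ is a weak solution of $v-D\Delta v=1$ in $U$, then $v\in\mathrm{C}^\infty(U)$ (see~\cite[Corollary 8.11]{GT}).
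\end{enumerate}

\end{document}
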